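# Exact Rank Recovery Beyond the Sample Size in the Singular Multivariate Normal Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the rank of a covariance matrix can be found exactly from normal data if it exceeds the degrees of freedom $n$ by some amount $m$. The sample covariance matrix then has rank $n$, whatever $m$ is. We construct an estimator, depending only on a confidence level, that returns the true rank at that level once the effective rank of the precision matrix is a large enough multiple of $(m+2)\log(m+2)$. This order is minimax optimal. If the nonzero eigenvalues have condition number at most $\kappa$, with $\kappa$ bounded away from one, uniformly consistent recovery of all ranks up to $n+m$ is possible if and only if $\kappa m\log(m+1)=o(n)$. When moreover these eigenvalues lie in the known interval $[1/\kappa,1]$ and $n,m\to\infty$, we obtain the asymptotic minimax probability of error in closed form. The same formula governs testing whether a covariance matrix of dimension $n+m$ is singular.

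## 1. Introduction

When many variables are recorded on few subjects, exact linear relations between the variables are hard to see. The sample covariance matrix is singular in any case, and its rank does not say whether the cause lies in the population or in the shortage of data.

Tsukuma and Kubokawa (2015) studied estimation of a normal mean under a singular covariance matrix $\Sigma$. Chételat and Wells (2016) obtained improved estimators of $\Sigma$, of the precision matrix $\Sigma^+$ and of the discriminant coefficients. Their shrinkage constants depend on the rank of $\Sigma$. They assume it to be smaller than the sample size, in which case it can be read off the sample, and they leave larger ranks open. In that setting a more basic question comes first: can the rank still be determined?

This article shows that it can, far beyond the sample size, and finds how far. Some restriction is needed, because a tiny eigenvalue cannot be told from zero. The right one concerns the effective rank $\operatorname{tr}(\Sigma^+)/\|\Sigma^+\|$, whose sample version appears in the discussion of Chételat and Wells. If the rank exceeds the degrees of freedom $n$ by $m\ge2$, an effective rank of order $m\log m$ is sufficient, and in the minimax sense necessary. Under a fixed bound $\kappa>1$ on the condition number, the rank can therefore be recovered up to $n+o(n/\log n)$ and no further. We also determine the whole transition. For nonzero eigenvalues in $[1/\kappa,1]$, with $\kappa$ bounded away from one and $n,m\to\infty$, the minimax probability of error is

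$$
2\bar\Phi\Big(\sqrt{E_1(t)/8}\Big)+o(1),\qquad t=\frac2\pi\operatorname{agm}(\kappa-1,\kappa)\,\frac{m\log m}{n}.
$$

Here $\bar\Phi$ is the normal survival function, $E_1(t)=\int_t^\infty e^{-s}s^{-1}ds$, and agm is the arithmetic-geometric mean.

The closest earlier work treats either approximate recovery or a known spectrum. Kong and Valiant (2017) estimate a bounded spectrum consistently in normalized $\ell_1$ distance from fewer observations than the dimension $p$. Under a spectral gap, this gives the rank up to an error $o(p)$. Eldan (2015) shows that one exact linear relation cannot be reliably detected from $p/3$ observations. Onatski, Moreira and Hallin (2013) find the limiting likelihood ratio of a single spike against a white background. Rank detection in spiked models, as in Cai, Ma and Wu (2015), counts eigenvalues above a noise level and is a different problem. Fanizza, O'Donnell and Wadhwa (2026) and Bakshi, Singh and Tan (2026) study approximate rank and spectrum problems for quantum states. We know of no earlier threshold for exact recovery beyond the sample size with unknown eigenvalues.

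Several of our tools are borrowed. The cycle statistics are those of Li, Nguyen and Woodruff (2014) and Kong and Valiant (2017), averaged over all orderings. Bakshi, Singh and Tan also bound the variance of polynomial moment estimators through an orthogonal decomposition. Polynomial approximation and its dual, moment matching, are used for related functionals by Wu and Yang (2019) and Thépaut and Verzelen (2021). Identifying a likelihood ratio from its second moment and a limit theorem for cycles follows Janson (1995) and Banerjee and Ma (2018). To these we add a deflation step that makes any spectrum of large effective rank well conditioned, a $\chi^2$ inequality that involves only the difference of two spectra, and the solution of the resulting extremal problem with its exact constant.

Section 2 states the results, Section 3 discusses them, and Section 4 contains the proofs.

## 2. Estimation Results

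### 2.1. Model

We observe $n+1$ independent vectors from $N_p(\mu,\Sigma)$, with both parameters unknown. An orthogonal transformation of the sample gives the sample mean $\bar X$ and, independently of it, independent $N_p(0,\Sigma)$ vectors $x_1,\dots,x_n$. Put $S=\sum_i x_ix_i^t$ and $\rho=\operatorname{rk}\Sigma$. Then $\operatorname{rk}S=\min(n,\rho)$ almost surely.

For $\Sigma\ne0$, let $\Sigma^+$ be the Moore–Penrose inverse and define

$$
\operatorname{er}(\Sigma^+)=\frac{\operatorname{tr}\Sigma^+}{\|\Sigma^+\|},\qquad \bar\lambda=\frac{\rho}{\operatorname{tr}\Sigma^+},
$$

where $\|\Sigma^+\|$ is the operator norm. The condition number of $\Sigma$ is the ratio of its largest to its smallest nonzero eigenvalue. If it is at most $\kappa$, then $\operatorname{er}(\Sigma^+)\ge\rho/\kappa$.

Let $\mathcal C(r,\kappa)$ be the class of covariance matrices of rank at most $r$ whose nonzero eigenvalues lie in $[1/\kappa,1]$. We write $\theta=1-1/\kappa$ and $c=r/n$. We consider two problems.

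*Rank recovery.* For a class $\mathcal C$, let $R(\mathcal C)=\inf_{\hat\rho}\sup_{\mu,\,\Sigma\in\mathcal C}P(\hat\rho\ne\rho)$.

*Singularity testing.* Let $R^0(r,\kappa)$ be the infimum, over tests of $\rho=r$ against $\rho<r$ within $\mathcal C(r,\kappa)$, of the sum of the two maximal error probabilities. For $r=p$, this tests whether $\Sigma$ is singular.

### 2.2. Rank recovery

We first use part of the sample to improve the conditioning of the rest. For $1\le k\le n$, let $\Pi$ project onto the orthogonal complement of $x_{k+1},\dots,x_n$. We call $y_i=\Pi x_i$, $i\le k$, the sample *deflated to size $k$*.

**Proposition 1 (Deflation).** *Let $\rho\ge n$ and $N=\operatorname{er}(\Sigma^+)$. Given $\Pi$, the $y_i$ are independent centered normal vectors whose covariance $\Sigma_k=\Pi\Sigma\Pi$ has rank $d=k+\rho-n$. There is an absolute constant $c_0\in(0,1)$ such that, if $d\le c_0N$, the nonzero eigenvalues of $\Sigma_k$ lie in $[\frac9{11}\bar\lambda,\frac{11}9\bar\lambda]$ with probability at least $1-4e^{-c_0N}$.*

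Thus deflation preserves the excess of the rank over the sample size. To estimate this excess, let

$$
U_l=\frac1{n^{\underline l}}\sum (x_{i_1}^tx_{i_2})(x_{i_2}^tx_{i_3})\cdots(x_{i_l}^tx_{i_1}),
$$

where the sum runs over the $n^{\underline l}=n!/(n-l)!$ tuples of distinct indices. This statistic is unbiased for $\operatorname{tr}\Sigma^l$. For a real polynomial $Q(z)=\sum_k q_kz^k$ with $Q(1)=1$, write $1-Q(1-\lambda)=\sum_{l\ge1}\beta_l\lambda^l$ and set $T_Q=\sum_l\beta_lU_l$. For any power series $Q$, define

$$
\|Q\|^2=\sum_{k\ge1}kq_k^2c^k=\frac1\pi\int_{|z|<\sqrt c}|Q'|^2 ,
$$

the integral being with respect to area.

**Proposition 2 (Limit law of cycle statistics).** *Fix $\kappa>1$, and let $n\to\infty$ with $0\le r-n=O(n/\log n)$. Let $Q=Q_n$ have degree $O(\log n)$ and satisfy*

$$
Q(1)=1,\qquad \max_{[0,\theta]}|Q|=o(1/n),\qquad \|Q\|=O(1).
$$

*For every sequence $\Sigma\in\mathcal C(r,\kappa)$ there are numbers $s_n^2\le2\|Q\|^2$ such that $T_Q-\rho\Rightarrow N(0,s^2)$ along any subsequence on which $s_n^2\to s^2$. If $\Sigma$ has $r-O(n^\beta)$ eigenvalues equal to one, for some $\beta<1$, then $s_n^2=2\|Q\|^2+o(1)$.*

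Combining the two constructions gives a finite sample result.

**Theorem 1 (Exact recovery).** *For every $\alpha\in(0,1)$ there are a constant $C_\alpha$ and an estimator $\hat\rho_\alpha$, computed from the data and $\alpha$ alone, with the following properties for all $n,p,\mu,\Sigma$. If $\rho<n$, then $\hat\rho_\alpha=\rho$ almost surely. If $\rho=n+m$ with $m\ge0$ and*

$$
\operatorname{er}(\Sigma^+)\ge C_\alpha(m+2)\log(m+2),
$$

*then $P(\hat\rho_\alpha=\rho)\ge1-\alpha$.*

The estimator needs no bound on the rank, the scale or the condition number.

### 2.3. The recovery threshold

For $a\in[0,1]^k$ with $k<r-n$, let $P_a$ be the law of the Gram matrix $G=(x_i^tx_j)_{i,j\le n}$ when $\Sigma$ has eigenvalues $1-a_1,\dots,1-a_k$, another $q=r-k$ eigenvalues equal to one, and all others zero.

**Proposition 3 (Comparison of two spectra).** *Let $a,a'\in[0,1]^k$, let $\Delta_j=\sum_i\{(a_i')^j-a_i^j\}$, and let $B\sim\operatorname{Beta}(n/2,(q-n)/2)$. Then*

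$$
1+\chi^2(P_{a'}\,\|\,P_a)\le \operatorname{E}\exp\Big(\sum_{j\ge1}\frac{\Delta_j^2}{2j}B^j\Big).
$$

The bound can be small even if both laws are far from that of a white sample. This lets us hide one zero eigenvalue behind many nonzero ones.

**Theorem 2 (Lower bound).** *Let $\kappa>1$ and $r=n+m\le p$ with $m\ge4$. Put*

$$
\xi=\frac{64\,r}{(\kappa-1)\,m\log m}.
$$

*Then*

$$
2R(\mathcal C(r,\kappa))\ge R^0(r,\kappa)\ge\max\Big\{1-\frac{\sqrt\xi}2,\ \frac1{2(1+\xi)}\Big\}.
$$

*The bounds hold even if the rank is known to be $r$ or $r-1$.*

Theorems 1 and 2 match.

**Corollary 1.** *Fix $\delta>0$, and let $n\to\infty$ with $r=n+m\le p$ and $m\ge1$. All of $p,m,N,\kappa$ may depend on $n$.*

1. *Let $1\le N\le(1-\delta)n$, and let $\mathcal C$ consist of the matrices with $\rho\le r$ and $\operatorname{er}(\Sigma^+)\ge N$. Then $R(\mathcal C)\to0$ if and only if $m\log(m+1)=o(N)$.*
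2. *Let $\kappa\ge1+\delta$, and let $\mathcal C$ consist of the matrices with $\rho\le r$ and condition number at most $\kappa$. Then $R(\mathcal C)\to0$ if and only if $\kappa m\log(m+1)=o(n)$.*

### 2.4. The critical window

It remains to describe the error at the threshold. Define

$$
\gamma(\kappa)=\frac2\pi\operatorname{agm}(\kappa-1,\kappa),\qquad t_n=\gamma(\kappa)\,\frac{m\log m}{n}.
$$

**Theorem 3 (Asymptotic minimax error).** *Let $n,m\to\infty$ with $r=n+m\le p$, and let $\kappa=\kappa_n\ge1+\delta$ for a fixed $\delta>0$. Then $R(\mathcal C(r,\kappa))$ and $R^0(r,\kappa)$ both equal*

$$
2\bar\Phi\Big(\sqrt{E_1(t_n)/8}\Big)+o(1).
$$

Thus finding the rank is asymptotically as hard as finding an integer from one normal observation of variance $2/E_1(t_n)$. The condition number may stay bounded or grow at any rate.

## 3. Discussion

Under the invariant loss $\operatorname{tr}[(\hat\Sigma\Sigma^+-I_p)^2]$ of Chételat and Wells, the risk of $aS$ is $p-2an\rho+a^2n\rho(n+\rho+1)$ at every rank. The best multiple is therefore $S/(n+\rho+1)$, which cannot be computed when $\rho$ is unknown. Under the condition of Theorem 1, $S/(n+\hat\rho_\alpha+1)$ coincides with it with probability at least $1-\alpha$.

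The transition in Theorem 3 is slow. The limiting standard deviation $\sqrt{2/E_1(t)}$ is about $3.0$, $1.0$ and $0.7$ at $t=1$, $0.1$ and $0.01$. Locating the rank within a few units is thus much easier than identifying it with high confidence, and $C_\alpha$ must be large for small $\alpha$.

Normality is used throughout, and Theorem 3 assumes known bounds on the eigenvalues. We have not addressed computation: as written, $T_Q$ is a sum of $n^{O(\log n)}$ terms.

## 4. Proofs

### 4.1. Preliminaries

All our estimators are functions of $G$. In studying them we may take $x_i=\Lambda^{1/2}g_i$, where the $g_i$ are standard normal and $\Lambda$ is the diagonal matrix of nonzero eigenvalues. We pad $\Lambda$ with zeros when convenient.

For lower bounds, fix $r$ eigenvalues in $[0,1]$. Give $\Sigma$ Haar distributed eigenvectors within a fixed $r$-dimensional subspace, and let $\mu\mid\Sigma\sim N_p(0,I_p-\Sigma/(n+1))$. Then $\bar X\sim N_p(0,I_p)$ is independent of the $x_i$. By rotation invariance, the law of $(x_1,\dots,x_n)$ given $G$ does not depend on the eigenvalues. It therefore suffices to bound the errors of randomized procedures based on $G$.

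Since $\min(1,y)\le2(1-e^{-y})$, we have for $0<x<1$ and $L>0$

$$
\sum_{j\ge1}\frac{x^j}{j}\min\Big(1,\frac jL\Big)\le2\log\frac{1-xe^{-1/L}}{1-x}\le2\log\Big(1+\frac1{L(1-x)}\Big).\tag{4.1}
$$

### 4.2. Proofs of Subsection 2.2

**Proof of Proposition 1.** The conditional law follows from independence. Let the columns of the $\rho\times d$ matrix $V$ be an orthonormal basis of the orthogonal complement of $g_{k+1},\dots,g_n$. Then $\Pi$ projects onto the span of $\Lambda^{-1/2}V$, so

$$
\Lambda^{1/2}\Pi\Lambda^{1/2}=V(V^t\Lambda^{-1}V)^{-1}V^t .
$$

Hence the nonzero eigenvalues of $\Sigma_k$ are the reciprocals of those of $V^t\Lambda^{-1}V$. The span of $V$ is uniformly distributed, so the latter have the law of the eigenvalues of

$$
(Z^tZ)^{-1}Z^t\Lambda^{-1}Z,\tag{4.2}
$$

where $Z$ is a $\rho\times d$ standard normal matrix.

For a unit vector $v$, the ratio $v^tZ^t\Lambda^{-1}Zv/\operatorname{tr}\Lambda^{-1}$ is an average of independent $\chi^2_1$ variables with weights at most $1/N$. By Bernstein's inequality, it is within $1/20$ of one except with probability $2e^{-c_1N}$, for an absolute $c_1>0$. A $1/4$-net of the sphere with at most $9^d$ points then places the spectrum of $Z^t\Lambda^{-1}Z/\operatorname{tr}\Lambda^{-1}$ in $[0.9,1.1]$, except with probability $2\cdot9^de^{-c_1N}$. The same holds for $Z^tZ/\rho$, since $\rho\ge N$. Taking $c_0$ small gives the claim. ∎

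**Proof of Proposition 2.** Pad $\Lambda$ to size $r$. Put $a_b=1-\lambda_b$ and $W_i=g_ig_i^t-I_r$. Let $J\asymp\log n$ bound the degree of $Q$. Then $c^J=O(1)$, and $n^{\underline j}/n^j=1+O(J^2/n)$ for $j\le J$. The mean is

$$
\operatorname{E}T_Q=\sum_{\lambda_b>0}\{1-Q(a_b)\}=\rho+o(1).
$$

*Expansion.* By the binomial theorem, $r-T_Q$ is the sum over $k$ of $q_k$ times the average of $\operatorname{tr}\prod_{s\le k}(I_r-x_{i_s}x_{i_s}^t)$ over distinct indices. Substitute

$$
I_r-x_ix_i^t=(I_r-\Lambda)-\Lambda^{1/2}W_i\Lambda^{1/2}
$$

and collect the terms with $j$ random factors. The cyclic gaps between their positions form a composition of $k$ into $j$ parts. Each composition occurs as many times as its last part, and by cyclic symmetry this multiplicity can be replaced by $k/j$. Therefore

$$
T_Q-\operatorname{E}T_Q=\sum_{j=1}^J\frac{(-1)^{j+1}}{n^{\underline j}}\sum_{i\text{ distinct}}\ \sum_{b\in[r]^j}\phi_j(b)\prod_{s=1}^j(W_{i_s})_{b_{s-1}b_s},\tag{4.3}
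$$

where $b_0=b_j$ and

$$
\phi_j(b)=\frac1j\sum_kkq_k\,\omega_b(k),\qquad \omega_b(k)=[z^k]\prod_{s=1}^j\frac{\lambda_{b_s}z}{1-a_{b_s}z}.
$$

Here $[z^k]$ extracts a coefficient. The $\omega_b(k)$ are nonnegative, vanish for $k<j$, and sum to at most one. In particular $|\phi_j|\le\sqrt J\,\|Q\|$.

*The variance.* Define

$$
s_n^2=\sum_{j=1}^J2jc^j\,r^{-j}\sum_b\phi_j(b)^2,\qquad \Psi(z)=\frac1r\sum_{b=1}^r\frac{\lambda_bz}{1-a_bz}.
$$

By Jensen's inequality, and since $c^j\le c^k$ for $j\le k$,

$$
s_n^2\le2\sum_kk^2q_k^2c^k\,[z^k]\sum_{j\ge1}\frac{\Psi(z)^j}j .
$$

Let $a_1^*,\dots,a_{r-1}^*$ be the critical points of $\prod_b(x-a_b)$. Then

$$
1-\Psi(z)=\frac{1-z}{r}\sum_b\frac1{1-a_bz}=(1-z)\frac{\prod_b(1-a_b^*z)}{\prod_b(1-a_bz)}.
$$

Hence $k[z^k]\{-\log(1-\Psi)\}=1+\sum_b(a_b^*)^k-\sum_ba_b^k$, which is at most one by interlacing. This proves $s_n^2\le2\|Q\|^2$. If all but $O(n^\beta)$ of the $\lambda_b$ equal one, then $\phi_j(b)=q_j$ for all but a fraction $O(Jn^{\beta-1})$ of the tuples $b$. In that case $s_n^2=2\|Q\|^2+o(1)$.

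*Negligible terms.* We have $\phi_1(b)=\lambda_bQ'(a_b)$, which is $O(J^2/n)$ by Markov's inequality for polynomials on $[0,\theta]$. So the term $j=1$ of (4.3) tends to zero in $L^2$.

Next consider the terms in which $b$ has a repeated entry. To compute their second moment, use

$$
\operatorname{E}[W_{ab}W_{a'b'}]=\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'}.
$$

Only pairs of products with the same set of sample indices contribute. Draw each product as a ring of $j$ factors, with consecutive factors joined by a link that carries their common index. A contribution matches the factors of the two rings, and matches the ends of each pair of factors in one of two ways. The links then form closed loops, each with one free index.

Call a link of the first ring *broken* if its loop contains another link of that ring. With $l\ge1$ broken links there are at most $j-l/2$ loops. There are at most $(2j^2)^l$ such matchings, since a matching is determined by the broken links and by the position and direction, in the second ring, of each of the $l$ arcs between them. With no broken link there are $2j$ matchings, each allowing at most $j^2r^{j-1}$ tuples with a repetition. The second moment is therefore at most

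$$
J\|Q\|^2\sum_{j\le J}\frac{r^j}{n^{\underline j}}\Big\{\frac{2j^3}r+\sum_{l\ge1}\Big(\frac{2j^2}{\sqrt r}\Big)^l\Big\}=o(1).
$$

*Normality.* What remains of (4.3) has the form $\tilde T=\sum_\Gamma w(\Gamma)\prod_{(i,b)\in\Gamma}g_{ib}$. The sum runs over rooted oriented simple cycles of length at most $2J$ in the complete bipartite graph on $[n]$ and $[r]$, and $|w(\Gamma)|\le C\sqrt J\,n^{-|\Gamma|/2}$. Each cycle of length $2j$ comes from $2j$ pairs $(i,b)$, and $\phi_j$ is symmetric. Thus $\operatorname{E}\tilde T^2=s_n^2+o(1)$.

Fix $\ell$ and expand $\operatorname{E}\tilde T^\ell$. A tuple of cycles contributes only if it uses every edge an even number of times. Let its total length be $2s$, and let its union have $v$ vertices and $e$ edges. Then $v\le e\le s$. Put $D=s-v$. At most $D$ edges are used more than twice, so the normal moment is at most $(\ell!)^D$.

Mark the roots and the vertices of degree at least three. There are at most $2D+\ell$ marks, and they cut the union into at most $3D+\ell$ paths. Up to relabelling, the tuple is determined by the endpoints and lengths of these paths, together with the paths, root and direction of each cycle. This gives at most $J^{C_\ell(D+1)}$ shapes, each with at most $r^v=O(n^v)$ labellings. The tuples with $D\ge1$ thus contribute at most

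$$
\sum_{D\ge1}J^{C'_\ell(D+1)}n^{-D}=o(1).
$$

If $D=0$, the cycles coincide in pairs and different pairs are vertex disjoint. Dropping the disjointness adds only tuples with $D\ge1$, which obey the same bound. Hence $\operatorname{E}\tilde T^\ell$ equals $(\ell-1)!!\,s_n^\ell+o(1)$ for even $\ell$, and $o(1)$ for odd $\ell$. The method of moments completes the proof. ∎

**Proof of Theorem 1.** If $\operatorname{rk}S<n$, return $\operatorname{rk}S$. From now on assume $\rho=n+m\ge n$. If a step below calls for more than $n$ vectors, the estimator returns $n$.

*A rough value of $m$.* Deflate to size two and set $\hat M=|y_1|^2|y_2|^2/(y_1^ty_2)^2$. Condition on a projection for which the eigenvalue bounds of Proposition 1 hold. Then $|y_2|^2/\bar\lambda$ is within a factor $11/9$ of a $\chi^2_{m+2}$ variable, and $(y_1^ty_2)^2/(|y_1|^2\bar\lambda)$ is within the same factor of a $\chi^2_1$ variable. Hence $\log\{\hat M/(m+2)\}$ is tight, uniformly in all parameters.

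Let $M$ be the least power of two that is at least $b_0\hat M$. For a constant $b_0=b_0(\alpha)\ge2$ and all large $C_\alpha$,

$$
m+2\le M\le2b_0^2(m+2)\tag{4.4}
$$

with probability at least $1-\alpha/2$. This range contains at most $b_1=2\log_2b_0+2$ powers of two. Put $\eta=\alpha/(6b_1)$.

*A well conditioned sample of size $k$.* Let $L=\lceil8\log k\rceil$ and $J=AL$, for an integer $A\ge2$. Take

$$
Q(z)=\frac1H\sum_{L<j\le J}\frac{z^j}j,\qquad H=\sum_{L<j\le J}\frac1j .
$$

Then $|Q|\le k^{-2}$ on $[0,3/4]$. For sample size $k$ and rank bound $k+\lfloor k/J\rfloor$ we have $\|Q\|^2\le e/H$, and $H\to\log A$. By Proposition 2, we can fix $A$ and $k_0$ so that, for $k\ge k_0$, rounding $T_Q$ has error probability at most $\eta$ throughout $\mathcal C(k+\lfloor k/J\rfloor,4)$.

*The estimator.* Set $k=\lceil C_1M\log M\rceil$. Choose $C_1$ so large that $k\ge k_0$ and $M\le k/J\le k/10$ for every $M\ge2$. Deflate to size $k+1$, divide $y_1,\dots,y_k$ by $(2|y_{k+1}|^2/k)^{1/2}$, and compute $T_Q$ from these $k$ vectors. Let $\hat\rho_\alpha$ be the integer nearest to $T_Q+n-k-1$.

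Consider a deterministic $M$ satisfying (4.4). The deflated rank is $d=k+1+m\le k+M$. For large $C_\alpha$ we have $d\le c_0\operatorname{er}(\Sigma^+)$, which also gives $k+1\le n$, and the bounds of Proposition 1 fail with probability at most $\eta$. For large $k_0$, the variable $\chi_d^2/k$ lies in $[0.9,1.2]$ except with probability $\eta$. Outside these two events, and given $\Pi$ and $y_{k+1}$, the rescaled vectors form a normal sample with nonzero eigenvalues in $[1/4,1]$. The error probability for this $M$ is therefore at most $3\eta$. A union bound over (4.4) gives a total error of at most $\alpha/2+3b_1\eta=\alpha$. ∎

### 4.3. Proofs of Subsection 2.3

**Proof of Proposition 3.** Under $P_a$ we can write $G=W+\sum_{i\le k}(1-a_i)z_iz_i^t$, where $W\sim W_n(q,I_n)$ and the $z_i$ are independent $N_n(0,I_n)$ vectors, independent of $W$. For $\Theta\succeq0$, put $\Xi=2\Theta(I+2\Theta)^{-1}$.

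We use the Laguerre polynomials of matrix argument (Constantine, 1966; Muirhead, 1982, Section 7.6). Suitably normalized, they are orthogonal random variables $\mathcal L_\pi(W)$, indexed by partitions with at most $n$ parts, that satisfy

$$
\operatorname{E}\big[\mathcal L_\pi e^{-\operatorname{tr}\Theta W}\big]=\det(I+2\Theta)^{-q/2}C_\pi(\Xi),\qquad \operatorname{E}\mathcal L_\pi^2=\frac{|\pi|!\,C_\pi(I_n)}{(q/2)_\pi}.
$$

Here $C_\pi$ is the zonal polynomial and $(x)_\pi=\prod_{(i,j)\in\pi}\{x+j-1-(i-1)/2\}$.

Give the symmetric functions the inner product in which products of power sums $\prod_jp_j^{k_j}$ are orthogonal, with squared norms $\prod_j(2j)^{k_j}k_j!$. The $C_\pi$ are orthogonal for this product, and $|\pi|!\,C_\pi(I_n)=(n/2)_\pi\langle C_\pi,C_\pi\rangle$ (Macdonald, 1995, Sections VI.10 and VII.2). The ratio $(n+y)/(q+y)$ increases in $y>-n$. Listing the boxes of $\pi$ row by row therefore gives

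$$
\frac{\operatorname{E}\mathcal L_\pi^2}{\langle C_\pi,C_\pi\rangle}=\frac{(n/2)_\pi}{(q/2)_\pi}\le\prod_{s=0}^{|\pi|-1}\frac{n+2s}{q+2s}=\operatorname{E}B^{|\pi|}.\tag{4.5}
$$

Expand $\exp(\sum_j\Delta_jp_j/2j)=\sum_\pi f_\pi C_\pi$. The part of degree $l$ has squared norm $[x^l]\exp(\sum_j\Delta_j^2x^j/2j)$. We may assume that the bound in the proposition is finite. By (4.5), the series $h=\sum_\pi f_\pi\mathcal L_\pi$ converges in $L^2$, and $\operatorname{E}h^2$ is at most that bound. Since $\|\Xi\|<1$, and $C_\pi(\Xi)=0$ when $\pi$ has more than $n$ parts,

$$
\operatorname{E}\big[h(W)e^{-\operatorname{tr}\Theta W}\big]=\det(I+2\Theta)^{-q/2}\prod_{i\le k}\frac{\det(I-a_i\Xi)^{1/2}}{\det(I-a_i'\Xi)^{1/2}}.
$$

Now $I+2(1-a_i)\Theta=(I+2\Theta)(I-a_i\Xi)$. Multiplying by the Laplace transform of $\sum_i(1-a_i)z_iz_i^t$ shows that $\operatorname{E}[h(W)e^{-\operatorname{tr}\Theta G}]$ is the Laplace transform of $P_{a'}$. By uniqueness of Laplace transforms of finite signed measures, $dP_{a'}/dP_a=\operatorname{E}[h(W)\mid G]$. Jensen's inequality finishes the proof. ∎

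**Proof of Theorem 2.** Let $D=1+\lfloor\log_8(m/4)\rfloor$, so that $D\ge\frac14\log m$. Define

$$
f(y)=P\{\operatorname{Bin}(2D-1,y)<D\}=(1-y)^D\sum_{i<D}\binom{D-1+i}{i}y^i=\sum_lf_ly^l.
$$

The $f_l$ are integers with sum zero, $f_0=1$, and $f_l=0$ for $0<l<D$. The binomial coefficients in the display sum to $\binom{2D-1}{D}\le4^{D-1}$. Hence $k=\frac12\sum_l|f_l|\le8^{D-1}\le m/4$, and $0\le f(y)\le\min\{1,4(1-y)\}$ on $[0,1]$.

Put $|f_l|$ copies of $\theta^{l/D}$ into $a'$ if $f_l>0$, and into $a$ if $f_l<0$. Exactly one entry of $a'$ equals one, and all other entries of both vectors lie in $[0,\theta]$. The two spectra thus belong to $\mathcal C(r,\kappa)$ and have ranks $r-1$ and $r$. Since $\log(1/\theta)\le1/(\kappa-1)$,

$$
0\le\Delta_j=f(\theta^{j/D})\le\min(1,j/L),\qquad L=D(\kappa-1)/4 .
$$

Also $q-n-2\ge m/4$. Proposition 3 and (4.1) give

$$
\chi^2(P_{a'}\|P_a)\le\frac1L\operatorname{E}\frac1{1-B}=\frac{q-2}{L(q-n-2)}\le\xi .
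$$

The two errors of any test sum to at least $1-\frac12\sqrt{\chi^2}$, and also to at least $1/\{2(1+\chi^2)\}$. Finally, every rank estimator defines a test, so $R^0\le2R$. ∎

**Proof of Corollary 1.** Sufficiency follows from Theorem 1, since $\alpha$ is arbitrary.

For necessity in part 2, pass to a subsequence on which $n=O(\kappa m\log(m+1))$. If $m\ge4$, then $\xi$ is bounded and Theorem 2 applies. If $m\le3$, then $n=O(\kappa)$. In this case let $W\sim W_n(r-1,I_n)$ and $z\sim N_n(0,I_n)$ be independent. The matrices $W$ and $W+zz^t/\kappa$ are Gram matrices for ranks $r-1$ and $r$. The likelihood ratio of $(z,W+zz^t/\kappa)$ with respect to $(z,W)$, evaluated at the former, is

$$
e^{|z|^2/2\kappa}\big(1+z^tW^{-1}z/\kappa\big)^{1-m/2}.
$$

Since $|z|^2/z^tW^{-1}z\sim\chi^2_m$, this is at most some constant $C\ge1$ with probability at least $1/2$. The two errors of any test then sum to at least $1/(2C)$.

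For part 1, take $\kappa=n/N$. The matrices just used have rank at least $n$ and condition number at most $\kappa$, so they satisfy $\operatorname{er}(\Sigma^+)\ge N$. ∎

### 4.4. Proofs of Subsection 2.4

Passing to subsequences, we may assume $t_n\to t\in[0,\infty]$ and $\kappa\to\kappa_\infty\in(1,\infty]$. Until the last paragraph, assume $0<t<\infty$. Put $\varepsilon=\log c$, so that $\varepsilon\sim m/n$ and $\varepsilon\kappa\log m\asymp1$.

Both bounds rest on one conformal map. For fixed $\kappa$, the Schwarz–Christoffel integral

$$
F(z)=\int_\theta^z\frac{dx}{\sqrt{x(x-\theta)(1-\theta x)}}
$$

maps the upper half plane onto a rectangle $(0,2K)\times(0,K')$. The intervals $[0,\theta]$, $[\theta,1/\theta]$ and $(-\infty,0]$ go to its left, bottom and top sides. Inversion in the unit circle corresponds to reflection in the vertical midline, so $\operatorname{Re}F=K$ on the circle. The standard evaluation of the complete elliptic integral gives $K=\pi/\{2\operatorname{agm}(1,\theta)\}$. Since $F'(1)=\kappa$,

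$$
F'(1)/K=\gamma(\kappa).\tag{4.6}
$$

Extended evenly across the real axis, $u_\kappa=1-\operatorname{Re}F/K$ is harmonic in the unit disc slit along $[0,\theta]$. It equals one on the slit and zero on the circle.

**Lemma 1.** *For every $\eta>0$ there are $\sigma>0$ with $|\sigma^2-2/E_1(t)|\le\eta$ and statistics $Y=Y_n(G)$ with the following properties.*

*(a) For either sign, $\limsup_n\sup_{\mathcal C(r,\kappa)}P\{\pm(Y-\rho)\ge1/2\}\le\bar\Phi(1/2\sigma)+\eta$.*

*(b) If $\Sigma\in\mathcal C(r,\kappa)$ has $r-O(m^\beta)$ eigenvalues equal to one, with $\beta<1$, then $Y-\rho\Rightarrow N(0,\sigma^2)$.*

**Proof.** *Fixed $\kappa$.* Here $\gamma(\kappa)\varepsilon\log n\to t$. Let $\ell=\lceil K'\log n/(\pi K)\rceil$ and

$$
Q_1(z)=\frac{\cosh(\pi\ell F(z)/K')}{\cosh(\pi\ell K/K')}.
$$

This function is real on $(-\infty,1/\theta)$, so it extends holomorphically to $|z|<1/\theta$ by reflection. It is $O(n)$ on that disc, $O(1)$ on $|z|\le e^{2\varepsilon}$, and $O(1/n)$ on $[0,\theta]$. By (4.6), $Q_1(1-\varepsilon w)\to e^{-tw}$ locally uniformly.

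Take $f\in C_c^\infty(t,\infty)$ with integral one, and let $Q_2(z)=\varepsilon\sum_{j\ge0}f(t+\varepsilon j)z^j$. Two summations by parts give $|Q_2(z)|\le C(1+|z-1|/\varepsilon)^{-2}$ for $|z|\le e^{2\varepsilon}$. Hence $Q=Q_1Q_2$ is $o(1/n)$ on $[0,\theta]$. By Cauchy's estimate,

$$
|Q'(z)|\le C\varepsilon^{-1}(1+|z-1|/\varepsilon)^{-2}\qquad(|z|\le\sqrt c).
$$

Moreover $Q(1-\varepsilon w)\to\int f(s)e^{-sw}ds$ locally uniformly. Dominated convergence and Plancherel's theorem now give

$$
\|Q\|^2\to\frac1\pi\int_{\operatorname{Re}w>-1/2}\Big|\int sf(s)e^{-sw}ds\Big|^2=\int se^sf(s)^2ds=:\frac{\sigma^2}2 .
$$

Taking $f$ close to $e^{-s}/\{sE_1(t)\}$ brings $\sigma^2$ arbitrarily close to $2/E_1(t)$.

On $|z|<1/\theta$ we have $|Q|\le n^C$. Truncating its Taylor series at degree $C'\log n$ therefore changes $Q$ by $O(n^{-2})$ on a fixed disc of radius greater than one. Truncate, and divide by the value at one, which tends to one. Proposition 2 then gives (a) and (b) for $Y=T_Q$.

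*Finite $\kappa_\infty$.* Apply the preceding case with a fixed bound slightly larger than $\kappa_\infty$.

*Infinite $\kappa_\infty$.* Set $Y=\operatorname{rk}S$ if this is less than $n$, and otherwise proceed as follows. Deflate to size $k'=\lceil m\sqrt{\log m}\rceil$ and put $\hat\lambda=|y_1|^2/k'$. Since $m\ll k'\ll n/\kappa\le\operatorname{er}(\Sigma^+)$, Proposition 1 gives $\bar\lambda/2\le\hat\lambda\le2\bar\lambda$ with probability tending to one, uniformly over the class. Fix a large $A$.

If $\hat\lambda<A^{-1/2}$, take $Y=\hat\rho_\eta$. This branch has vanishing probability unless $\bar\lambda\le2A^{-1/2}$. In that case $\operatorname{er}(\Sigma^+)\ge\sqrt A\,n/(2\kappa)$, so for large $A$ Theorem 1 bounds its error probability by $\eta$.

If $\hat\lambda\ge A^{-1/2}$, deflate to size

$$
k=\lfloor An/\kappa\rfloor\sim\frac{2A}{\pi t}\,m\log m .
$$

This branch has vanishing probability unless $\bar\lambda\ge A^{-1/2}/2$. The eigenvalues of (4.2) are at least one. The Chevet–Gordon inequality (Gordon, 1985) states that

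$$
\operatorname{E}\|\Lambda^{-1/2}Z\|\le(\operatorname{tr}\Lambda^{-1})^{1/2}+(d\|\Lambda^{-1}\|)^{1/2}.
$$

Together with Gaussian concentration and $d=o(\rho)$, it bounds the square root of the largest eigenvalue of (4.2) by $\bar\lambda^{-1/2}+\sqrt A+o_P(1)$. Thus $\Sigma_k\in\mathcal C(k+m,\kappa')$ with probability tending to one, where $\kappa'=(\sqrt A+2A^{1/4})^2$. Let $Y$ be $n-k$ plus the statistic constructed for fixed $\kappa'$, computed from the deflated sample. Its critical parameter is $\pi\gamma(\kappa')t/(2A)$, which tends to $t$ as $A\to\infty$. A union bound over the two branches gives (a).

In case (b), $\bar\lambda\to1$ because $\kappa m^\beta=o(n)$, so the second branch is used with probability tending to one. Also, $V^t\Lambda^{-1}V-I$ has rank $O(m^\beta)$. The case of fixed $\kappa'$, applied given $\Pi$, gives (b). ∎

For a signed measure $\nu$ on $[0,1]$, write $\nu_j=\int x^jd\nu$ and $\|\nu\|_*^2=\sum_{j\ge1}\nu_j^2/(jc^j)$.

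**Lemma 2.** *For every $t'\in(0,t)$ there are $\beta<1$ and measures $\nu=\sum_{i\le k}(\delta_{a_i'}-\delta_{a_i})$ with $k=O(m^\beta)$ such that $a_1'=1$, all other entries of $a$ and $a'$ lie in $[0,\theta]$, and $\limsup\|\nu\|_*^2\le E_1(t')$.*

**Proof.** Fix $\kappa_0\in(1,\kappa_\infty)$ and put $\theta_0=1-1/\kappa_0$. Let $\psi$ be the automorphism of the unit disc that fixes $\pm1$ and sends $\theta$ to $\theta_0$. Then $\psi'(1)=(2\kappa-1)/(2\kappa_0-1)$, and $\mathcal I=\psi^{-1}[0,\theta_0]$ is contained in $[0,\theta]$ for large $n$. Put $u=u_{\kappa_0}\circ\psi$. By (4.6), for each $w>0$,

$$
u(e^{-\varepsilon w})\log m\to t_0w,\qquad t_0=t\lim_n\frac{\gamma(\kappa_0)(2\kappa-1)}{\gamma(\kappa)(2\kappa_0-1)}.
$$

As $\kappa_0\uparrow\kappa_\infty$ we have $t_0\to t$. Choose $\kappa_0$ and $\beta\in(0,1)$ so that $\beta t_0=t'$.

*Real weights.* Let $d_n$ be the infimum of $\|\delta_1-\zeta\|_*$ over signed measures $\zeta$ on $\mathcal I$ of mass one and total variation at most $m^\beta$. We show that $\limsup d_n^2\le E_1(t')$.

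Suppose $d_n>0$. By separation in Hilbert space, there is a real polynomial $Q$ with $\|Q\|\le1$ and $Q(1)-\int Q\,d\zeta\ge(1-1/n)d_n$ for all such $\zeta$. Add a constant so that the maximum and minimum of $Q$ on $\mathcal I$ are $\pm e_n$. Optimizing over $\zeta$ gives

$$
Q(1)-m^\beta e_n\ge(1-1/n)d_n .
$$

On the other hand, the Cauchy–Schwarz inequality gives

$$
|Q(1)-Q(\theta)|^2\le\sum_j\frac{1-\theta^j}{jc^j}=\log\Big(1+\frac1{\kappa(c-1)}\Big)=m^{o(1)}.
$$

Hence $e_n\le m^{-\beta+o(1)}$.

Let $\mathcal P_z$ denote the Poisson average over the unit circle at $z$. Conformal invariance of the Dirichlet integral, which dominates the variance on the circle, gives $\mathcal P_z|Q-Q(z)|^2\le1$. By the maximum principle on the slit disc and Jensen's inequality,

$$
\log|Q(z)|\le u(z)\log e_n+\mathcal P_z\log(1+|Q|)\le u(z)\log e_n+\log(2+|Q(z)|).
$$

Consequently

$$
\limsup_n|Q(e^{-\varepsilon w})|\le\frac2{e^{t'w}-1}\qquad(w>0).\tag{4.7}
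$$

Let $h_n$ equal $q_j\sqrt{jc^j/\varepsilon}$ on $(\varepsilon(j-1),\varepsilon j]$. These functions lie in the unit ball of $L^2(0,\infty)$. From any subsequence extract a further one with a weak limit $h$, and set $f(s)=h(s)/\sqrt{se^s}$. The step approximations of $(1-e^{-sw})/\sqrt{se^s}$ converge in $L^2$, so

$$
Q(1)-Q(e^{-\varepsilon w})\to\int_0^\infty f(s)(1-e^{-sw})\,ds .
$$

By (4.7), $Q(1)$ is bounded, and we may assume that it has a limit $q_*$. The last integral is then $q_*+O(e^{-t'w})$ as $w\to\infty$. Subtracting its values at $w+1$ and $w$ shows that the integrable function $f(s)(1-e^{-s})$ has Laplace transform $O(e^{-t'w})$.

Such a function vanishes almost everywhere on $(0,t')$. Indeed, $e^{t'w}$ times the transform of its restriction to $(0,t')$ is entire of exponential type, and is bounded on the left half plane and on the positive axis. By the Phragmén–Lindelöf principle it is constant, and it tends to zero at $-\infty$. Therefore

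$$
q_*=\int_{t'}^\infty f(s)\,ds\le E_1(t')^{1/2},
$$

which proves the claim about $d_n$.

*Integer weights.* Take $\zeta$ within $o(1)$ of the infimum. For a measure $\chi$ of mass zero on $\mathcal I$,

$$
\|\chi\|_*^2\le\sum_j\frac{\chi_j^2}j=-\iint\log(1-xy)\,d\chi(x)\,d\chi(y).
$$

The right side is unchanged by pushing $\chi$ forward under $\psi$, since $\{1-\psi(x)\psi(y)\}/(1-xy)$ is a function of $x$ times a function of $y$. We may thus approximate $\zeta$ on the fixed interval $[0,\theta_0]$, in the seminorm $(\sum_j\chi_j^2/j)^{1/2}$.

Let $D=\lceil C\log m\rceil$ with $C$ large. By Carathéodory's theorem, we can replace $\zeta$ by a measure on $D+1$ points with the same moments of orders $1,\dots,D$ and no larger variation. The error is $O(m\theta_0^D)=o(1)$. Round its weights toward zero, leaving a remainder $\zeta'$ of variation at most $D+1$. For $j\ge1$,

$$
\zeta'_j=\int_0^{\theta_0}jx^{j-1}\zeta'((x,\theta_0])\,dx .
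$$

Divide the interval into $D^3$ equal cells. Let $w_l=O(D^{-2})$ be the integral of $\zeta'((x,\theta_0])$ over cell $l$. Choose $v_l,v_l'\in[0,\theta_0]$ within $O(D^{-2})$ of that cell with $v_l'-v_l=w_l$. By the mean value theorem, replacing $\zeta'$ by $\sum_l(\delta_{v_l'}-\delta_{v_l})$ changes its $j$th moment by $O(j^2\theta_0^{j}/D)$. This error is again $o(1)$ in the seminorm.

Finally, add an integer atom at zero to restore mass one, and pull back by $\psi$. The result is an integer valued measure $\zeta^*$ on $\mathcal I$ of variation $O(m^\beta)$. Take $\nu=\delta_1-\zeta^*$. ∎

**Proof of Theorem 3.** Round the statistic $Y$ of Lemma 1 to estimate the rank, and compare it with $r-1/2$ to test. Letting $\eta\to0$ gives both upper bounds.

For the lower bounds, fix an integer $h\ge1$ and take $a,a'$ from Lemma 2. For $0\le l\le h$, let $P_l$ be the Gram law whose spectrum consists of $l$ copies of $1-a'$, $h-l$ copies of $1-a$, and $q=r-hk$ ones. This spectrum belongs to $\mathcal C(r,\kappa)$ and has rank $r-l$. Proposition 3 gives

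$$
1+\chi^2(P_l\|P_0)\le\operatorname{E}e^{l^2H(B)/2},\qquad H(x)=\sum_j\frac{\nu_j^2x^j}j .
$$

We have $q-n\sim m\to\infty$ and $m=o(n)$. Hence $(1-B)/\varepsilon\to1$ in probability, and its negative moments of each fixed order are eventually bounded. Put $L=\lceil\kappa\log m\rceil$. Then $L\varepsilon\asymp1$, and $|\nu_j|\le2$ for $j>L$ and large $n$. Splitting the sum at $L$ gives

$$
|H(B)-H(1/c)|\le\|\nu\|_*^2\max_{j\le L}|(cB)^j-1|+4\Big|\log\frac{1-B}{1-1/c}\Big|\to0
$$

in probability. By (4.1), the same splitting gives

$$
H(B)\le C+8\log\Big(1+\frac1{L(1-B)}\Big),
$$

so $e^{l^2H(B)/2}$ is uniformly integrable. Since $H(1/c)=\|\nu\|_*^2$, the likelihood ratios $L_l=dP_l/dP_0$ satisfy

$$
\limsup_n\operatorname{E}_0L_l^2\le e^{l^2E_1(t')/2}.\tag{4.8}
$$

By Lemma 1(b), $r-Y\Rightarrow N(l,\sigma^2)$ under $P_l$. Along a subsequence, $(r-Y,L_0,\dots,L_h)$ converges in law under $P_0$ to some $(Y^*,L_0^*,\dots,L_h^*)$. By (4.8) the $L_l$ are uniformly integrable, so

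$$
\operatorname{E}[L_l^*\mid Y^*]=\Lambda_l:=\exp\Big(\frac{lY^*}{\sigma^2}-\frac{l^2}{2\sigma^2}\Big).
$$

Fatou's lemma and the orthogonality of conditional expectation then give

$$
\operatorname{E}(L_l^*-\Lambda_l)^2\le e^{l^2E_1(t')/2}-e^{l^2/\sigma^2}.\tag{4.9}
$$

For any procedure that chooses among $P_0,\dots,P_h$, the error probabilities sum to at least $h+1-\operatorname{E}_0\max_lL_l$. For the normal laws $N(l,\sigma^2)$, the corresponding quantity is

$$
h+1-\operatorname{E}\max_l\Lambda_l=2h\bar\Phi(1/2\sigma).
$$

In the limit, these differ by at most the sum over $l$ of the square roots of the bounds (4.9). That sum tends to zero as $t'\uparrow t$ and $\eta\downarrow0$. The errors therefore sum to at least $2h\bar\Phi(\sqrt{E_1(t)/8})-o(1)$. Taking $h=1$ gives the lower bound for testing. Dividing by $h+1$ and letting $h\to\infty$ gives the lower bound for recovery.

If $t=0$, both errors tend to zero by Theorem 1. If $t=\infty$, then $\xi\to0$, and Theorem 2 gives $R^0\to1$. For recovery when $t=\infty$, note that $\mathcal C(r,\kappa)$ shrinks when either argument decreases. Lowering $\kappa$ toward $1+\delta$, and then $m$ if necessary, gives subclasses with $m\to\infty$ and any prescribed finite positive limit of $t_n$. Letting that limit grow gives $R\to1$. ∎
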